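\documentclass[11pt, oneside]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,enumerate,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\C}{\mathcal C}
\newcommand{\D}{\mathcal D}
\newcommand{\E}{\mathcal E}
\newcommand{\R}{\mathbb R}
\newcommand{\U}{\mathcal U}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\cl}{cl}

\title{Forced convex sets and the maps that preserve\\ nondegenerate realizations of a neural code}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Surjective code maps coming from neural ring homomorphisms preserve convexity, because the new receptive fields are built from old ones. A code can also force convexity of regions that are not intersections of its fields. We determine all such regions for nondegenerate realizations. Suppose that a code contains the empty word and has a nondegenerate convex realization. A set of codewords occupies a convex region in every such realization if and only if it is connected, closed upward, and closed under those intersections of two words below a common codeword that belong to the code. This classifies the surjective maps out of the code that preserve nondegenerate realizations, by a criterion checkable in polynomial time. Every other surjective map destroys convexity in the presence of three additional neurons. Nondegeneracy is essential: for arbitrary open realizations, and also for closed ones, deciding whether the union of two fields is always convex is hard for the universal theory of the reals, even on codes known to be realizable.
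\end{abstract}

\tableofcontents

\section{Introduction}

Place cells and many other neurons fire in roughly convex regions of a stimulus space, called receptive fields. The sets of neurons that fire together form a {\it neural code}, and a code is {\it convex} if it arises from convex open fields \cite{ring}. Recognizing convex codes is $\exists\R$-hard \cite{KLR}. It is therefore valuable to know when convexity passes from one code to another.

Curto and Youngs \cite{CY} asked which maps between codes respect their structure. They singled out the {\it neural ring homomorphisms}, which send each variable to a variable or a constant. They decomposed the corresponding code maps into five elementary types, and proved that the surjective ones preserve convexity without raising the embedding dimension. Jeffs \cite{Jeffs} extended this to {\it morphisms}, which send variables to monomials. The resulting order on codes underlies much later work \cite{KLR,JLY,JT,GKS}.

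Both classes preserve convexity because an intersection of convex sets is convex. There are other ways for a code to force convexity. Chan, Johnston, Lent, Ruys de Perez and Shiu \cite{Chan} call a union of fields a {\it rigid structure} if it is convex in every closed realization. They point out that such unions are difficult to recognize, and give a sufficient condition for codes shaped like a path. Jeffs, Lienkaemper and Youngs \cite{JLY} use a similar union in open realizations to relate codes that no surjective morphism relates. These works give sufficient conditions only.\\

\noindent{\bf Questions.} Given a convex code, which sets of codewords occupy a convex region in all of its realizations? Which surjective maps out of that code preserve its realizations? Can the answers be read off from the code?\\

We answer these questions for {\it nondegenerate} realizations of codes containing the empty word. These are the realizations whose code does not change when the fields are replaced by their closures, and Cruz, Giusti, Itskov and Kronholm \cite{CGIK} proposed them as the standard model. Our main results, Theorems~\ref{thm:sets} and~\ref{thm:maps}, show that if $\C$ has such a realization, then a surjection $q:\C\to\D$ preserves all of them exactly when the following two conditions hold.
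\begin{enumerate}
\item {\bf Local intersections:} $q(a\cap b)=q(a)\cap q(b)$ whenever $a$, $b$ and $a\cap b$ are codewords contained in a common codeword.
\item {\bf Connectedness:} for each neuron of $\D$, the words of $\C$ that activate it are connected under inclusion.
\end{enumerate}
Thus a statement about all nondegenerate realizations, in all dimensions, can be tested in polynomial time without constructing any of them. The answer depends on the whole code. It is not inherited by subcodes, and it cannot be obtained by listing the feasible sequences of words along a line, as in order-forcing (Example~\ref{ex:main}).

A stronger version of the first condition suffices for all open realizations, and this extends the dimension theorems of \cite{CY,Jeffs} in their own setting (Corollary~\ref{cor:open}). However, unless $\mathrm P=\mathrm{NP}$, there is no exact polynomial-time criterion for all open realizations, or for rigid structures. Theorem~\ref{thm:hard} shows that both problems are $\forall\R$-hard.

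Section~\ref{sec:background} fixes notation and explains how code maps act on realizations. Section~\ref{sec:local} states and proves the classification, and shows that the new maps are not generated by operations on boundedly many neurons. Section~\ref{sec:degenerate} contains the hardness results.

\section{Code maps and realizations}\label{sec:background}

We write codewords as subsets of $[n]$, and let $\Delta(\C)$ be the collection of all subsets of words of $\C$. The {\it trunk} of $\sigma\subseteq[n]$ is the set of codewords containing $\sigma$. A set of codewords is {\it connected} if the graph joining its comparable pairs is connected; the empty set counts as connected. In statements about complexity, a code is given as a list of its words.

For a family $\U=(U_1,\dots,U_n)$ of subsets of $\R^d$, the word at a point $x$ is $u(x)=\{i\mid x\in U_i\}$, and the code of $\U$ is $u(\R^d)$. The {\it atom} of $c$ is $u^{-1}(c)$. For a set $S$ of codewords we put $U_S=u^{-1}(S)$.

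\begin{definition}
An {\it open} (respectively {\it closed}) {\it realization} of $\C$ is a family of convex open (respectively closed) sets with code $\C$. An open realization is {\it nondegenerate} if
\[
\bar u(x):=\{i\mid x\in\cl U_i\}\in\Delta(\C)\qquad\text{for all }x .
\]
We write $d(\C)$ and $d^*(\C)$ for the least dimension of an open and of a nondegenerate realization, with value $\infty$ if there is none. The code is {\it convex} if $d(\C)<\infty$.
\end{definition}

Recall that if finitely many convex open sets have a common point, then the closure of their intersection is the intersection of their closures. With \cite[Lemma 2.11 and Theorem 2.12]{CGIK}, this shows that our definition agrees with theirs, and holds exactly when the closures also realize $\C$; see also \cite[Theorem 3.1]{Chan}. In any open realization,
\begin{equation}\label{eq:near}
u(x)\subseteq u(y)\subseteq\bar u(x)\qquad\text{for all $y$ sufficiently close to }x .
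\end{equation}

Let $q:\C\to\D$ be any surjective map. For each neuron $j$ of $\D$ put
\[
S_j=\{c\in\C\mid j\in q(c)\}.
\]
This is the support of the pullback $q^*(x_j)$ in the neural ring of $\C$. If $\U$ realizes $\C$, then the sets $U_{S_j}$ have code $\D$, and the issue is whether they are convex. The map $q$ is a morphism in the sense of \cite{Jeffs} when every $S_j$ is a trunk or empty.

One can also pose the problem using codes alone. It is not enough to ask that $\D$ be convex, since that does not involve $q$. Instead we let $\C$ be part of a larger population. An {\it extension} of $\C$ is a code $\E$ on neurons $[n]\sqcup A$ with $\{e\cap[n]\mid e\in\E\}=\C$. We apply $q$ to the first $n$ neurons and leave the others alone:
\[
q(\E)=\{q(e\cap[n])\sqcup(e\cap A)\mid e\in\E\}.
\]

\section{Local morphisms}\label{sec:local}

\begin{definition}
A set $S\subseteq\C$ is a {\it connected filter} if:
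\begin{enumerate}[(F1)]
\item $c\in S$, $a\in\C$ and $c\subseteq a$ imply $a\in S$;
\item $a,b\in S$, $a\cap b\in\C$ and $a\cup b\in\Delta(\C)$ imply $a\cap b\in S$;
\item $S$ is connected.
\end{enumerate}
It is {\it strong} if (F2) holds without the hypothesis $a\cup b\in\Delta(\C)$. A surjection $q:\C\to\D$ is a ({\it strong}) {\it local morphism} if every $S_j$ is a (strong) connected filter.
\end{definition}

Conditions (F1) and (F2), taken over all $j$, are equivalent to the first condition in the introduction. In the language of neural rings, each $f=q^*(x_j)$ must have connected support and satisfy $f(a\cap b)=f(a)f(b)$ below every codeword.

If $S$ satisfies (F1), then $U_S=\bigcup_{c\in S}\bigcap_{i\in c}U_i$. In an open realization the terms of this union are nonempty, convex and open, and comparable words give nested terms. Each component of $S$ also satisfies (F1). Hence $U_S$ is open, and it is connected exactly when $S$ is. In particular, every surjective morphism out of a convex code is a strong local morphism.

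Say that a set $G$ has a {\it gap} if some segment with both ends in $G$ contains a point outside $\cl G$. Such a set is not convex.

\begin{theorem}\label{thm:sets}
Let $\C$ be a code and $S\subseteq\C$.
\begin{enumerate}[(i)]
\item If $S$ is a connected filter, then $U_S$ is convex and open in every nondegenerate realization of $\C$. If $S$ is strong, this holds in every open realization.
\item Suppose $\emptyset\in\C$ and $d^*(\C)<\infty$. If $S$ is not a connected filter, then $U_S$ has a gap in some nondegenerate realization of $\C$ of dimension at most $d^*(\C)+2$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:maps}
Suppose $\emptyset\in\C$ and $d^*(\C)<\infty$. For a surjection $q:\C\to\D$, the following are equivalent.
\begin{enumerate}[(a)]
\item $q$ is a local morphism.
\item For every nondegenerate realization $\U$ of $\C$, the sets $U_{S_j}$ form a nondegenerate realization of $\D$.
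\item $d^*(q(\E))\le d^*(\E)$ for every extension $\E$ of $\C$.
\item $q(\E)$ is convex for every extension $\E$ of $\C$ by three neurons with $d^*(\E)<\infty$.
\end{enumerate}
These conditions can be tested in polynomial time. The implications from (a) to the other conditions need no hypothesis on $\C$.
\end{theorem}

For open realizations we obtain the following. Its second part says that, once the trunks of single neurons are connected, convexity and dimension depend only on the partial operation $\cap$ on the set of codewords.

\begin{corollary}\label{cor:open}
If $q:\C\to\D$ is a strong local morphism, then $d(\D)\le d(\C)$. In particular, suppose that every neuron of $\C$ and of $\D$ has a connected trunk, and that a bijection $q:\C\to\D$ satisfies
\[
a\cap b=c\iff q(a)\cap q(b)=q(c)\qquad\text{for all }a,b,c\in\C .
\]
Then $d(\C)=d(\D)$.
\end{corollary}

\begin{example}\label{ex:main}
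Here are three uses of the criterion.
\begin{enumerate}
\item Let $\C=\{\emptyset,012,02,023,03,034,01234\}$, a configuration adapted from \cite{LSW}. The set $\{012,034,01234\}$ is not a trunk, but it is a strong connected filter, because $012\cap034=0$ is not a codeword. So $U_1\cup U_4$ is convex in every open realization. Order-forcing does not detect this, since $012,02,023,03,034$ is a feasible walk in the sense of \cite{JLY}. Indeed, the subcode $\C\setminus\{01234\}$ is realized by open intervals with $U_1$ and $U_4$ disjoint.

\item The codes
\[
\mathcal L_n=\{\emptyset,1,2,3,123,145,45,2456,46,467,47,\dots,4(n+6),34(n+6)\}
\]
are minimally non-convex with respect to morphisms \cite{JLY}. The words containing a neuron $\ge6$ form a strong connected filter, as $4\notin\mathcal L_n$. The merging of neurons used in \cite{JLY} is therefore a strong local morphism $\mathcal L_n\to\mathcal L_0$.

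\item The code $\C=\{\emptyset,12,123,23,234,34,345,45,456,56,156,16,126\}$ of \cite{CGIK} is realized by open half-discs. The sets $\C\setminus\{\emptyset,23\}$ and $\C\setminus\{\emptyset,56\}$ are connected filters with disconnected intersection. This recovers the fact that $\C$ has no nondegenerate realization.
\end{enumerate}
\end{example}

\subsection{Proof of Theorems \ref{thm:sets} and \ref{thm:maps}}

We first locate non-convexity at a single point. Call $p\notin G$ a {\it reflex point} of $G$ if there is a vector $v\ne0$ with $p+tv\in G$ for all sufficiently small $t\ne0$. The following is a version of the classical local-to-global principle of Tietze and Nakajima \cite{Tietze,Nakajima}.

\begin{lemma}\label{lem:reflex}
Let $G\subseteq\R^d$ be open. If $[x,y]\cup[y,z]\subseteq G$ but $[x,z]\not\subseteq G$, then every neighborhood of $\conv\{x,y,z\}$ contains a reflex point of $G$. Consequently, a connected open set without reflex points is convex.
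\end{lemma}

\begin{proof}
The three points are not collinear. Prolong $[y,x]$ and $[y,z]$ slightly, inside $G$, to $[y,x']$ and $[y,z']$, so that $T=\conv\{x',y,z'\}$ lies in the given neighborhood. Let $\ell$ be the affine function on the plane of $T$ with $\ell(x')=\ell(z')=0$ and $\ell(y)=1$. The compact set $T\setminus G$ contains a point where $\ell>0$. So for small $\varepsilon>0$, the function $\varphi(w)=\ell(w)+\varepsilon|w|^2$ attains its maximum over $T\setminus G$ at a point $p$ with $\ell(p)>0$. Since the other two sides of $T$ lie in $G$, the point $p$ is in the relative interior of $T$.

Choose $v\neq0$ parallel to $T$ with $D\varphi(p)v=0$. Then $\varphi(p+tv)=\varphi(p)+\varepsilon t^2|v|^2$, so $p+tv\in G$ for small $t\ne0$. For the last assertion, join two points of $G$ by a polygonal path in $G$ and remove its corners one at a time.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sets}(i)]
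The set $U_S$ is open and connected. Suppose $p$ is a reflex point with direction $v$. For small $t>0$, the words $a=u(p+tv)$ and $b=u(p-tv)$ belong to $S$. By \eqref{eq:near} both contain $u(p)$, and convexity of the fields gives $a\cap b\subseteq u(p)$. Thus
\[
a\cap b=u(p)\in\C\setminus S .
\]
This is impossible if $S$ is strong. If the realization is nondegenerate, then $a\cup b\subseteq\bar u(p)\in\Delta(\C)$, so it contradicts (F2). Lemma~\ref{lem:reflex} now applies.
\end{proof}

For the converse, we must alter a realization about which we know nothing, without changing its code. We do this inside the atom of a maximal word. The idea of cutting pieces from such an atom comes from the monotonicity theorem of \cite{CGIK}, which part (1) below essentially restates. In part (3) we arrange for two cuts to cross.

\begin{lemma}\label{lem:cut}
Let $\U$ be an open realization in $\R^d$ of a code $\C$ containing $\emptyset$. In each of the following cases there is an open realization in $\R^{d+2}$ as described, and it is nondegenerate if $\U$ is.
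\begin{enumerate}[(1)]
\item For $a\in\Delta(\C)$: a realization of $\C\cup\{a\}$. It can be chosen to retain a given gap in a union of fields.
\item For $c\subseteq a$ in $\C$: a realization of $\C$ with a segment whose ends lie in the atom of $c$ and which meets the interior of the atom of $a$.
\item For $a,b,a\cap b\in\C$ with $a\cup b\in\Delta(\C)$: a realization of $\C$ with a segment from the atom of $a$ to the atom of $b$ which meets the interior of the atom of $a\cap b$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $m$ be a maximal codeword containing the sets in question. Its atom is open, so we may assume that it contains the ball $|x|<\varepsilon$. Choose $R>\varepsilon$ so that the ball $|x|<R$ meets every nonempty atom. Put $\theta=1-\varepsilon/R$ and
\[
Y=\{(x,y)\in\R^d\times\R^2\mid |x|/R+\|y\|_\infty<1\}.
\]
If $(x,y)\in Y$ and $\|y\|_\infty\ge\theta$, then $u(x)=m$.

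A {\it cut} is a pair $(H,w)$, where $w\subseteq m$ and $H\subset\R^2$ is a closed half-plane missing $(-\theta,\theta)^2$. Given finitely many cuts, let $V_i$ consist of the points $(x,y)\in Y$ such that $x\in U_i$ and $y\notin H$ for every cut $(H,w)$ with $i\notin w$. These sets are convex and open. The word at $(x,y)\in Y$ is $u(x)$ if $y$ lies in none of the half-planes. Otherwise it is the intersection of those $w$ whose half-plane contains $y$. Outside $Y$ the word is $\emptyset$.

The new code therefore contains $\C$ and is contained in $\Delta(\C)$. Since $\cl V_i\subseteq\cl U_i\times\R^2$, nondegeneracy is inherited. For the same reason, a gap in a union of fields persists in the slice $y=0$ if $R$ is large.

Put $\eta=(1-\theta)/4$. For (1), use the cut $(\{y_1\ge\theta\},a)$. For (2), add the cuts $(\{y_1\ge\theta+\eta\},c)$ and $(\{y_1\le-\theta\},c)$; within $Y$, the words along the $y_1$-axis are then $c,m,a,c$. For (3), use $(\{y_1\ge\theta\},a)$ and $(\{y_2\ge\theta\},b)$, and take the segment in $x=0$ from $(\theta+3\eta,\theta-\eta)$ to $(\theta-\eta,\theta+3\eta)$. Its midpoint is interior to the atom of $a\cap b$. In (2) and (3), every word created by the cuts already belongs to $\C$.
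\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sets}(ii)]
Start with a nondegenerate realization in dimension $d^*(\C)$. If (F1) or (F2) fails, apply part (2) or (3) of Lemma~\ref{lem:cut}.

Otherwise $S$ is the union of nonempty sets $S'$ and $S''$, with no word of one comparable to a word of the other. The closures of $U_{S'}$ and $U_{S''}$ are disjoint. Indeed, if $p$ lay in both, then by \eqref{eq:near} a codeword containing $\bar u(p)$ would contain a word of $S'$ and a word of $S''$, and it would belong to $S$ by (F1). A segment from $U_{S'}$ to $U_{S''}$ cannot be covered by these two disjoint closed sets, so $U_S$ has a gap.
\end{proof}

It remains to record a gap in a code.

\begin{lemma}\label{lem:three}
Let $q:\C\to\D$ be a surjection, and suppose some $U_{S_j}$ has a gap in an open realization $\U$ of $\C$. Then three sets can be added to $\U$ to give an open realization of an extension $\E$ for which $q(\E)$ is not convex. This realization is nondegenerate if $\U$ is.
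\end{lemma}

\begin{proof}
Let $I_0$ be a segment with ends in $U_{S_j}$, and let the open ball of radius $2\rho$ about $z\in I_0$ miss $U_{S_j}$. Removing the open ball of radius $\rho$ about $z$ from $I_0$ leaves two segments $I_1,I_2$. For $0<r<\rho$, add the open $r$-neighborhoods $T_0,T_1,T_2$ of $I_0,I_1,I_2$. Then $U_{S_j}\cap T_0$ is covered by the disjoint sets $T_1,T_2$ and meets both. These facts are recorded by $q(\E)$. In an open realization of $q(\E)$ they would disconnect a convex set.

Suppose $\U$ is nondegenerate. There are finitely many possibilities for $\Delta(\E)$, so we may choose radii $r<r'<\rho$ that give the same one. We use $r$. Let $p$ lie in $\cl U_i$ for $i\in\sigma$ and in $\cl T_k$ for $k\in\tau$. Then $\bigcap_{i\in\sigma}U_i$ is nonempty, so it has $p$ in its closure. It therefore meets the intersection of the $r'$-neighborhoods of the $I_k$, $k\in\tau$. Hence $\sigma\sqcup\tau\in\Delta(\E)$.
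\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:maps} and Corollary \ref{cor:open}]
Assume (a), and take a nondegenerate realization of an extension $\E$. Its first $n$ sets form a nondegenerate realization $\U$ of $\C$. Replacing them by the sets $U_{S_j}$ gives an open realization of $q(\E)$, by Theorem~\ref{thm:sets}(i). Given a point $p$, choose $c\sqcup\tau\in\E$ containing all original neurons whose fields have $p$ in their closure. If $p\in\cl U_{S_j}$, then $c$ contains a word of $S_j$ by \eqref{eq:near}, so $j\in q(c)$. The word $q(c)\sqcup\tau$ thus witnesses nondegeneracy at $p$. This proves (b) and (c), and (c) implies (d).

If (a) fails, then (b) fails by Theorem~\ref{thm:sets}(ii), and (d) fails by Lemma~\ref{lem:three}. To test (a), one inspects triples of codewords and performs a graph search for each $j$.

The inequality in the corollary follows from Theorem~\ref{thm:sets}(i). A bijection as in its second part preserves inclusion in both directions, so it and its inverse are strong local morphisms.
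\end{proof}

\subsection{Elementary maps}

Under the hypotheses of Theorem~\ref{thm:maps}, let $\widehat\C$ be the image of $\C$ under the map with one output neuron for each connected filter. This map is a bijection, and $d^*(\widehat\C)=d^*(\C)$ because the original neurons are among the new ones. Every local morphism out of $\C$ is this one map followed by a map of the kind classified in \cite{CY}.

In the five elementary maps of \cite{CY}, each output neuron depends on at most one input neuron. Morphisms are generated by maps in which it depends on at most two. No such bound exists for local morphisms.

\begin{proposition}
For every $k$ there is a code $\C$ with $\emptyset\in\C$ and $d^*(\C)<\infty$, and a local morphism out of $\C$ that is not a composition of local morphisms whose output neurons each depend on at most $k$ input neurons.
\end{proposition}

\begin{proof}
Take disjoint projective planes $\Pi,\Pi'$ of prime order $p>k$. Neither is covered by $k+1$ lines. The neurons are $0$ and the lines of both planes. The words are $\emptyset$, the set $m$ of all neurons, $\{0,\ell\}$ for each line $\ell$, and $\{0\}\cup\{\ell\mid P\in\ell\}$ for each point $P$. Starting from $\{\emptyset,m\}$ and applying Lemma~\ref{lem:cut}(1) repeatedly shows that $d^*(\C)<\infty$.

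Identify points with their words. A connected filter containing two points of a line $\ell$ contains $\{0,\ell\}$, and hence all points of $\ell$. So in each plane it contains either all points or only collinear ones. Call it {\it balanced} if the same alternative holds in both planes. The trunk of each neuron is balanced.

Suppose a connected filter $S$ is a Boolean combination of at most $k$ balanced ones. After deleting at most $k$ lines from each plane, membership in $S$ is constant on all remaining points of both planes. The remaining points of either plane are not collinear, so $S$ is balanced. By Theorem~\ref{thm:maps}(b), a composition of local morphisms starting at $\C$ is a local morphism. By induction, the compositions in the statement produce only balanced filters. But $m$ together with the point and line words of $\Pi$ is an unbalanced connected filter, and its indicator is the required map.
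\end{proof}

\section{Degenerate realizations}\label{sec:degenerate}

A problem is {\it $\forall\R$-hard} if its complement is hard for the existential theory of the reals. Such a problem is coNP-hard.

\begin{theorem}\label{thm:hard}
Given a code $\C$ and two neurons $i,j$, each of the following is $\forall\R$-hard to decide:
\begin{enumerate}[(i)]
\item whether $U_i\cup U_j$ is convex in every open realization of $\C$;
\item whether $U_i\cup U_j$ is convex in every closed realization of $\C$, that is, whether it is a rigid structure.
\end{enumerate}
It is also $\forall\R$-hard to decide whether a surjection $q:\C\to\D$ sends every convex extension of $\C$ to a convex code. All three statements hold for codes with $\emptyset\in\C$ and $d^*(\C)<\infty$.
\end{theorem}

The last sentence excludes the possibility that the problems are hard only because $\C$ might have no realization.

As in \cite{KLR}, hardness comes from stretchability. A {\it simple pseudoline arrangement} consists of the graphs of $N$ continuous functions on $\R$, any two meeting exactly once and crossing there, with no three concurrent. It is specified by the vertical order of the curves at the far right and the order of the crossings along each curve. It is {\it stretchable} if some arrangement of straight lines has the same data. Deciding this is $\exists\R$-complete \cite{Mnev,Shor}; see \cite[Section 4]{Mat}.

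\subsection{Open realizations}

We will construct a chain of fields whose union can be non-convex only if the hyperplanes separating its parts share a flat of codimension two. Such hyperplanes are described by one real number each. Further neurons impose inequalities on these numbers.

\medskip\noindent{\bf The inequalities.}
A {\it comparison} on real unknowns $t_1<\dots<t_r$ is an inequality
\begin{equation}\label{eq:comp}
\frac{t_b-t_a}{t_c-t_a}<\frac{t_{b'}-t_{a'}}{t_{c'}-t_{a'}},
\end{equation}
where $a<b<c$ and $a'<b'<c'$, and either $c<a'$ or $c'<a$. Solvability of a system of comparisons is $\exists\R$-hard. To see this, consider lines $y=s_ix+g_i$ with $s_1<\dots<s_N$. After a translation, $s_N<g_1<\dots<g_N$. For $i<j<k$, line $j$ passes above the crossing of lines $i$ and $k$ exactly when
\[
\frac{s_j-s_i}{s_k-s_i}<\frac{g_j-g_i}{g_k-g_i},
\]
and below it exactly when the reverse inequality holds. These alternatives, over all triples, determine the arrangement.

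We fix a system of comparisons. To express them geometrically we use the next lemma, in which indices are taken mod $4$.

\begin{lemma}\label{lem:quad}
Let $v_1,\dots,v_4$ be points and $\rho_1,\dots,\rho_4>0$. Put $p_i=(v_i+\rho_iv_{i+1})/(1+\rho_i)$ and $K_i=\conv\{v_i,p_i,v_{i+2},p_{i+2}\}$. If $K_1\cap K_2=\emptyset$, then $\rho_1\rho_2\rho_3\rho_4<1$. The converse holds if the $v_i$ are affinely independent.
\end{lemma}

\begin{proof}
The set $K_i$ consists of the convex combinations $\sum z_lv_l$ with $z_{i+1}\le\rho_iz_i$ and $z_{i+3}\le\rho_{i+2}z_{i+2}$. If the product is at least $1$, a multiple of $(1,\rho_1,\rho_1\rho_2,\rho_1\rho_2\rho_3)$ satisfies all four inequalities. Conversely, if the coefficients are unique, a common point has $z_l\le\rho_1\rho_2\rho_3\rho_4z_l$ for all $l$.
\end{proof}

\noindent{\bf The code.}
Take neurons $L_j,R_j$ for $0\le j\le r+2$. For each {\it position} $s\in\{-\frac12,0,\frac12,\dots,r+\frac52\}$ let
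\[
\omega_s=\{L_j\mid j>s\}\cup\{R_j\mid j<s\}.
\]
For each comparison \eqref{eq:comp} take six more neurons $N_1,\dots,N_4$, $W_1=W_3$ and $W_2=W_4$, and put
\[
(k_1,k_2,k_3,k_4)=(a,r+1,a',r+1),\qquad (e_1,e_2,e_3,e_4)=(b,b',c',c).
\]
Thus $e_i$ lies strictly between $k_i$ and $k_{i+1}$. The {\it marked sets} of the comparison are $A_i=\{N_{i-1},N_i,W_i\}$, of {\it level} $k_i$, and $B_i=\{N_i,W_i\}$, of level $e_i$. For a nonempty subset $\gamma$ of a marked set, let $I(\gamma)$ be the interval spanned by the levels of the marked sets containing $\gamma$.

The code $\C$ consists of $\emptyset$, all $\omega_s$, and all $\omega_s\cup\gamma$ with $s$ at distance at most $\frac12$ from $I(\gamma)$, except those with $s=e_i$, $N_i\in\gamma$ and $W_i\notin\gamma$ for some $i$. It can be written down in polynomial time. Each of its words is contained in a word with non-integer position. Every nonempty word contains $R_0$ or $L_{r+2}$. From now on a neuron and its field have the same name.

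In each realization below we will have affine functions $h_j$, and points $v_i$ and $p_i\in[v_i,v_{i+1}]$ with $h_{k_i}(v_i)=h_{e_i}(p_i)=0$. Then $\rho_i=-h_{e_i}(v_i)/h_{e_i}(v_{i+1})$. Suppose that, up to positive factors,
\begin{equation}\label{eq:pencil}
h_j=\beta-t_j\alpha\quad(1\le j\le r),\qquad h_{r+1}=-\alpha
\end{equation}
for two affine functions $\alpha,\beta$. Writing $\alpha_i,\beta_i$ for their values at $v_i$, we obtain
\begin{equation}\label{eq:product}
\rho_1\rho_2\rho_3\rho_4=
\frac{(t_b-t_a)\alpha_1}{\beta_2}\cdot\frac{\beta_2}{(t_{b'}-t_{a'})\alpha_3}\cdot
\frac{(t_{c'}-t_{a'})\alpha_3}{\beta_4}\cdot\frac{\beta_4}{(t_c-t_a)\alpha_1}.
\end{equation}
For increasing $t_j$, this is less than $1$ exactly when \eqref{eq:comp} holds.

\begin{lemma}\label{lem:build}
The code $\C$ has a nondegenerate realization. If the system is solvable, it also has an open realization in which $R_0\cup L_{r+2}$ has a gap.
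\end{lemma}

\begin{proof}
For each assertion we first choose an open set $G$ and affine functions $h_0,\dots,h_{r+2}$. For each comparison we also choose points $v_i$, with convex hull in $G$, such that $h_{k_i}(v_i)=0$ and $\rho_1\rho_2\rho_3\rho_4<1$.

(A) For the first assertion, let the $h_j$ be independent coordinates, and let $G$ be given by $h_j-h_{j+1}>1$ for all $j$. For each comparison separately, choose numbers $\tau_0<\dots<\tau_{r+2}$ and set $h_j(v_i)=\tau_{k_i}-\tau_j$. Moving $\tau_{a+1},\dots,\tau_b$ toward $\tau_a$ sends $\rho_1$ to zero and fixes the other ratios, so we can make the product less than $1$. Scaling the $\tau_j$ then puts the $v_i$ in $G$.

(B) For the second assertion, let $t$ be a solution. Put $\phi_j=\arctan t_j$ for $1\le j\le r$ and $\phi_{r+1}=\pi/2$. Choose $\phi_0<\phi_1$ and $\phi_{r+2}>\pi/2$ with $\phi_{r+2}-\phi_0<\pi$. In the $(\alpha,\beta)$-plane let $h_j=\beta\cos\phi_j-\alpha\sin\phi_j$, and let $G$ be the open sector of polar angles $\phi_{r+2}-\pi<\phi<\phi_0+\pi$. Its angle is strictly between $\pi$ and $2\pi$, so it has a gap. On $G$, the sign of $h_j$ is that of $\phi-\phi_j$. Take $v_i=(\cos\phi_{k_i},\sin\phi_{k_i})$. These points lie in the half-plane $\{h_0>0\}\subset G$, and the product is less than $1$ by \eqref{eq:product}.

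In both cases, add coordinates on which $G$ and the $h_j$ do not depend, and use them to make all the points $v_i$, over all comparisons, affinely independent. Put
\[
L_j=G\cap\{h_j<-\delta\},\qquad R_j=G\cap\{h_j>\delta\}.
\]
Here $\delta=0$ in (B), while in (A) a small $\delta\in(0,\frac12)$ is chosen last. These sets are convex and open, and their words on $G$ are exactly the $\omega_s$.

Associate the compact sets $[v_i,v_{i+1}]$ and $K_i$ with $N_i$ and $W_i$. Sets from different comparisons are disjoint. Lemma~\ref{lem:quad} and its proof give
\[
K_1\cap K_2=\emptyset,\qquad [v_i,v_{i+1}]\cap K_i=[v_i,p_i],\qquad [v_i,v_{i+1}]\cap K_{i+1}=\{v_{i+1}\}.
\]
Hence the intersection $K_\gamma$ of the compact sets indexed by $\gamma$ is the convex hull of the $v_i$ with $\gamma\subseteq A_i$ and the $p_i$ with $\gamma\subseteq B_i$. On a nonempty $K_\gamma$ we therefore have
\begin{equation}\label{eq:signs}
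h_j>0\ \text{ for }j<\min I(\gamma),\qquad h_j<0\ \text{ for }j>\max I(\gamma).
\end{equation}
By compactness, for small $\varepsilon$ the closed $\varepsilon$-neighborhoods of these compact sets lie in $G$, have no additional nonempty intersections, and satisfy \eqref{eq:signs} on their intersections. Let $W_i$ be the open $\varepsilon$-neighborhood of $K_i$, and $N_i$ the open $\varepsilon'$-neighborhood of $[v_i,v_{i+1}]$. Choose $\varepsilon'<\varepsilon$ and then $\delta$ so small that $N_i\cap\{|h_{e_i}|\le\delta\}\subseteq W_i$ and that \eqref{eq:signs} holds with margin greater than $\delta$. The first requirement can be met because $h_{e_i}$ vanishes on $[v_i,v_{i+1}]$ only at $p_i$.

The resulting code $\C'$ contains $\emptyset$ and is contained in $\C$. The fields in $\gamma$ intersect in a convex neighborhood of $K_\gamma$. For small $\delta$ this neighborhood contains points at positions $\min I(\gamma)-\frac12$ and $\max I(\gamma)+\frac12$, and hence, being connected, at all positions between them. So $\Delta(\C')=\Delta(\C)$.

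In (A) this realization is nondegenerate. At a point of $\cl G$ the values $h_j$ strictly decrease in $j$, so there is a position $s$ such that $h_j$ has the sign of $s-j$. Since $\delta>0$, the closures containing the point are indexed by a subset of $\omega_s$ together with a set $\gamma$ of comparison neurons. If $\gamma\ne\emptyset$, then $s$ is within $\frac12$ of $I(\gamma)$ by \eqref{eq:signs}. So $\omega_s\cup\gamma\in\Delta(\C)$.

Finally, add the words of $\C\setminus\C'$ by Lemma~\ref{lem:cut}(1). This retains nondegeneracy in (A), and the gap in $G=R_0\cup L_{r+2}$ in (B).
\end{proof}

\begin{lemma}\label{lem:force}
If $G=R_0\cup L_{r+2}$ is not convex in some open realization of $\C$, then the system is solvable.
\end{lemma}

\begin{proof}
For $1\le j\le r+1$, choose an affine function $h_j$ that is negative on $L_j$ and positive on $R_j$. At a point of $G$ with position $s$, we have $h_j>0$ for $j<s$ and $h_j<0$ for $j>s$. In particular, $h_j=0$ forces $s=j$.

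Let $Z$ be the common zero set of the $h_j$. Near a point where some $h_j$ is positive, $G$ coincides with $R_0$. Near a point where some $h_j$ is negative, it coincides with $L_{r+2}$. So all reflex points of $G$ lie in $Z$. As $G$ is connected, $Z\ne\emptyset$ by Lemma~\ref{lem:reflex}.

A segment from position $\frac12$ to position $r+\frac32$ lies in $R_0$, and contains a zero $x_j$ of each $h_j$. Evaluation at $x_1$ shows that $h_1$ and $h_{r+1}$ are linearly independent. Thus $Z$ lies in the closure of the open wedge $O=\{h_1<0<h_{r+1}\}$, which misses $G$.

We claim that $Z$ has codimension two. Suppose its codimension is at least three, and take $x\in L_{r+2}$ and $z\in R_0$ with $[x,z]\not\subseteq G$. We may assume $[x,z]$ misses $Z$: if it does not, translate it slightly so that it meets $O$, and then perturb it off $Z$. The flat $\aff(Z\cup\{x,z\})$ is proper, so we can choose $y\in L_{r+2}\cap R_0$ outside it. The triangle $\conv\{x,y,z\}$ then misses the closed set $Z$, contradicting Lemma~\ref{lem:reflex}.

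Every $h_j$ is therefore a linear combination of $\beta=h_1$ and $\alpha=-h_{r+1}$. For $j\le r$, evaluation at $x_{r+1}$ shows that the coefficient of $\beta$ is positive, so \eqref{eq:pencil} holds for some numbers $t_j$. At $x_j$ we have $\alpha>0$ and $\beta=t_j\alpha$. Since $h_i(x_j)>0$ for $i<j$, it follows that $t_1<\dots<t_r$.

Fix a comparison. The intersection of the fields in $A_i$ contains points at positions $k_i\pm\frac12$, and hence a zero $v_i$ of $h_{k_i}$. The segment $[v_i,v_{i+1}]$ lies in $N_i$ and has a zero $p_i$ of $h_{e_i}$ in its relative interior. This point has position $e_i$, so $p_i\in W_i$ by the definition of $\C$. Thus $K_i\subseteq W_i$. As $W_1\cap W_2=\emptyset$, Lemma~\ref{lem:quad} and \eqref{eq:product} show that $t$ satisfies the comparison.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hard} for open realizations]
Lemmas~\ref{lem:build} and~\ref{lem:force} prove (i). Let $q:\C\to\{\emptyset,\{1\}\}$ send exactly the nonempty words to $\{1\}$. If the system is unsolvable, then $q$ sends convex extensions to convex codes by Lemma~\ref{lem:force}. If it is solvable, this fails by Lemmas~\ref{lem:build} and~\ref{lem:three}.
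\end{proof}

\subsection{Closed realizations}

We need the closed analogue of the hardness theorem of \cite{KLR}. We include a short proof by the order-forcing method of \cite{JLY}.

\begin{lemma}\label{lem:closed}
It is $\exists\R$-hard to decide whether a code $\E$ containing $\emptyset$ has a closed realization.
\end{lemma}

\begin{proof}
Restrict a simple pseudoline arrangement to a vertical strip with all crossings in its interior. Bend the sides of the strip to meet at a vertex above the arrangement, and end each side at its lowest intersection with a pseudoline. This gives $N+2$ arcs, any two sharing exactly one vertex. Let $\E$ be the code of these arcs together with their closed edges between consecutive vertices. If the arrangement is stretchable, a projective transformation gives a realization of $\E$ by segments.

Conversely, take a closed realization. A segment joining the atoms of the two ends of an arc is covered by the fields of the edges of that arc, and only consecutive ones meet. It therefore crosses the atoms of the arc's vertices in disjoint intervals, in the prescribed order. Choose such segments for the two sides, starting from a common point $o$. On them choose points in the atoms of the ends of each pseudoline, and join these by chords.

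The sides are not collinear, since no chord contains $o$ and neither side contains the far end of the other. The chords meet the two sides in opposite orders, so any two cross. Each crossing lies in the atom of the corresponding vertex, so the crossings on each chord are distinct and correctly ordered. Sending $o$ to infinity stretches the arrangement.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hard}(ii)]
Let $\E$ contain $\emptyset$. Take five new neurons $0,\dots,4$, let $m$ be the set of all old and new neurons, and put
\[
\C=\{\emptyset,m\}\cup\{w\cup e\mid w\in\{012,02,023,03,034\},\ e\in\E\}.
\]
Lemma~\ref{lem:cut}(1), applied repeatedly from $\{\emptyset,m\}$, gives $d^*(\C)<\infty$. By Lemma~\ref{lem:closed}, it suffices to show that $U_1\cup U_4$ is non-convex in some closed realization of $\C$ if and only if $\E$ has a closed realization.

Given a closed realization of $\E$, intersect it with a closed ball $Q$ meeting every nonempty atom, and multiply each field by $[0,5]$. For neurons $0,\dots,4$ take the products of $Q$ with $[0,5]$, $[0,1]$, $[0,3]$, $[2,5]$ and $[4,5]$. Cone all these sets to a common apex in one more dimension. This realizes $\C$, and $U_1\cup U_4$ is not convex.

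Conversely, suppose $\E$ has no closed realization. Take a closed realization of $\C$ and points $x\in U_1$, $y\in U_4$. Let $K=U_1\cap U_3=U_2\cap U_4$ be the atom of $m$. For each $e\in\E$ choose a point $z_e$ with word $012\cup e$. The convex hull of these points contains some $k\in K$, since otherwise intersecting the old fields with it would realize $\E$. As $U_3$ is closed, for small $\varepsilon>0$ every point $z_e+\varepsilon(y-z_e)$ lies in $U_0\setminus U_3\subseteq U_2$. Hence $k+\varepsilon(y-k)\in U_2\cap U_4=K$, and so $y$ lies in $F=\aff K$. By symmetry, $x\in F$.

Let $V_i$ be the interior of $U_i\cap F$ in $F$. All the $V_i$ contain a relative interior point $k_0$ of $K$. For $z\in F$, it follows that $\{i\mid z\in V_i\}=u(z+\varepsilon(z-k_0))$ for all small $\varepsilon>0$. So the $V_i$ form an open realization of a subcode of $\C$ containing $m$. In this subcode, the words containing $1$ or $4$ form a strong connected filter: they are connected through $m$, and $(012\cup e)\cap(034\cup e')$ is never a codeword. By Theorem~\ref{thm:sets}(i), $V_1\cup V_4$ is convex. Its closure $(U_1\cup U_4)\cap F$ is then convex too, so $[x,y]\subseteq U_1\cup U_4$.
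\end{proof}

\end{document}
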